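# Sharp bounds for model independent data transformations in varying coefficient models with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the synthetic responses used for P-spline smoothing of right censored data when the censoring law is known and continuous. We compare the second moment of a mean-preserving transformation with that of the best non-negative one, which may be chosen with knowledge of the response law. Over censoring laws with non-decreasing hazard, the smallest ratio that can be guaranteed is a constant $c_0\in(1.41,1.44)$, given by an explicit boundary value problem, and exponential censoring is least favourable. The Fan–Gijbels class guarantees only the ratio 4, even with an optimal transformation parameter. For every continuous censoring law, the best ratio among transformations that are linear in a non-decreasing target function is exactly 2. These results give upper and lower bounds for the covariance matrix of the P-spline estimator.

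**keywords:** Censoring, Lower bounds, P-splines, Synthetic data, Varying coefficient model

## 1 Introduction

A common way to apply least squares to right censored data is to replace each observation by a synthetic response with the correct conditional mean. The response of Buckley and James [2] requires the regression model. Those of [6], [8], [9] and [12] require only the censoring law and are called model independent. They were used for varying coefficient models (VCMs) in [11] and by Hendrickx, Janssen and Verhasselt [7]. In the simulations of [7], the choice of transformation matters more than the choice of smoother, and the authors recommend the member of the Fan–Gijbels class [6] with the smallest sample variance.

That class is a one-parameter family among the solutions of an integral equation. We ask how much can be gained from the other solutions. The best solution depends on the unknown response law (see [10]), so we look for one that is close to the best for every response law.

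Our criterion comes from survey sampling and data summarization. Cohen and Kaplan [5] compare the second moment of an unbiased estimator with the least second moment of a non-negative unbiased estimator at the same data point. Right censoring fits the monotone sampling framework of Cohen [3]. Her estimator $L^*$ then becomes the transformation of Leurgans [9], and her results give it the ratio 4. In [4] she obtains the ratio $27/8$ from a larger family, the $\alpha L^*$ estimators, and computes optimal ratios numerically for some finite problems. The same recursion appears in processor scheduling, where Bansal et al. [1] obtain a ratio of about 2.4 for quadratic cost and a lower bound $e/2$ for online algorithms.

We determine the optimal ratio in two settings. The first is non-decreasing censoring hazard, which covers the exponential, uniform and (positively truncated) normal laws considered in [7]. The second is arbitrary continuous censoring, with transformations that depend linearly on the target function as in Remark 1 of [7]. The optimal linear rule is a conditional expectation of Cohen's $2L^*$ estimator, for which [4] gives a ratio between $16/9$ and $32/9$. Its exact ratio and its optimality are, to our knowledge, new.

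Section 2 gives the model and Section 3 the transformations and the criterion. The results are stated in Section 4 and illustrated in Section 5. Section 6 discusses their limits. All proofs are in the Appendix.

## 2 Model description

Consider the VCM
$$Y=m(\mathbf U,\mathbf X)+\sigma(\mathbf U,\mathbf X)\varepsilon,\qquad m(\mathbf U,\mathbf X)=\sum_{p=1}^d\beta_p(U_p)X_p,\tag{2.1}$$
where $\varepsilon$ has mean zero and variance one and is independent of the covariates. We observe the covariates, $Z=\min(Y,C)$ and $\Delta=1_{\{Y\le C\}}$. Given the covariates, $C$ is independent of $Y$ and has a known continuous survival function $G$ with $G(0)=1$. We assume $0\le Y<\mathcal T=\sup\{y:G(y)>0\}$. Dependence on the covariates is suppressed where possible.

Let $\mathbf B(\mathbf u)$ be the B-spline basis matrix, $\mathbf R$ the design matrix with rows $\mathbf R_i'$, and $\mathbf Q_\lambda$ the penalty matrix of [7]. Put $\mathbf A=\mathbf B(\mathbf u)(\mathbf R'\mathbf R+\mathbf Q_\lambda)^{-1}$. The P-spline estimator based on independent synthetic responses $T_i$ is $\mathbf A\sum_i\mathbf R_iT_i$. Its conditional bias is the same for all mean-preserving transformations. Its conditional covariance matrix, formula (5.1) of [7], is
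$$\mathbf V(T)=\mathbf A\Big\{\sum_{i=1}^n\operatorname{Var}(T_i\mid\mathbf U_i,\mathbf X_i)\,\mathbf R_i\mathbf R_i'\Big\}\mathbf A'.\tag{2.2}$$

## 3 Data transformation approaches

### 3.1 Model independent transformations

Let $\mathcal F$ be the cone of non-decreasing, left-continuous functions $f$ on $[0,\mathcal T)$ with $f(0)=0$. It contains $y$, $y^2$ and $1_{\{y>t\}}$. A *transformation for $f$* is a statistic $T=\Delta\varphi(Z)+(1-\Delta)\psi(Z)$ such that
$$G(y)\varphi(y)+E\{\psi(C)1_{\{C<y\}}\}=f(y),\qquad 0\le y<\mathcal T.\tag{3.1}$$
Unless $f$ is mentioned, $f(y)=y$, and (3.1) is then equation (4.2) of [7]. The transformation is *non-negative* if $\varphi,\psi\ge0$. Write $M_T(y)=E(T^2\mid Y=y)$.

**Definition 1.** *A transformation $T$ for $f$ is $c$-competitive if $M_T(y)\le cM_{\tilde T}(y)$ for all $y<\mathcal T$ and all non-negative transformations $\tilde T$ for $f$.*

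Equivalently, $ET^2\le cE\tilde T^2$ for every law of $Y$ and every such rival $\tilde T$, including one tailored to that law. We allow $T$ itself to take negative values.

The Fan–Gijbels class is
$$T_\gamma=(1+\gamma)\int_0^Z\frac{dt}{G(t)}-\gamma\frac{\Delta Z}{G(Z)},\qquad\gamma\in\mathbb R.\tag{3.2}$$

### 3.2 Linear schemes

**Definition 2.** *A linear scheme assigns to each $f\in\mathcal F$ a transformation $T_f$ for $f$, with $T_{af+b\tilde f}=aT_f+bT_{\tilde f}$ for $a,b\ge0$. It is $c$-competitive if every $T_f$ is.*

The extension of (3.2) in Remark 1 of [7] is a linear scheme. So is
$$T^\dagger_f=(2-\Delta)\,G(Z)\int_{[0,Z)}\frac{df(t)}{G(t)^2}.\tag{3.3}$$

## 4 Optimal transformations

Consider the boundary value problem
$$w'(t)=2ce^{-t}-1-\big(1-\sqrt{w(t)}\big)^2\quad(0\le t\le1),\qquad w(0)=0,\quad w'(1)=0.\tag{4.1}$$
Lemma 3 shows that it has a solution for exactly one $c\in[1.41,1.44]$, which we call $c_0$. A rough numerical integration, not used in the proofs, gives $c_0\approx1.42$.

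**Theorem 1.**

1. *If $-\log G$ is convex on $[0,\mathcal T)$, there is a non-negative $c_0$-competitive transformation.*
2. *If $C$ is exponential, no transformation is $c$-competitive with $c<c_0$.*
3. *If $G(y)=\min(1,y^{-p})$ with $p>0$, no transformation is $c$-competitive with $c<(p+2)(p+1)^{p-1}/(2p^p)$.*

For $p=3/2$ the bound in Part 3 exceeds $1.506$, so the hazard condition in Part 1 cannot be dropped.

**Theorem 2.** *For every continuous $G$, the scheme (3.3) is non-negative and 2-competitive, and no linear scheme is $c$-competitive with $c<2$.*

The transformation $T_0$ is 4-competitive by [3]. The next result shows that tuning $\gamma$ does not improve this guarantee, even under increasing hazard.

**Theorem 3.** *Let $G(y)=(1-y)^2$ on $[0,1]$ and $1\le c<4$. There are a model (2.1), with constant mean and scale and uniform errors, and a non-negative transformation $\tilde T$ such that*
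$$\min_\gamma ET_\gamma^2>c\,E\tilde T^2\qquad\text{and}\qquad\min_\gamma\operatorname{Var}(T_\gamma)>c\operatorname{Var}(\tilde T).$$
*The model can be chosen so that also $\min_\gamma\operatorname{Var}(T_\gamma)>2.77\operatorname{Var}(T)$, where $T$ is the transformation of Theorem 1.*

Let $\mathbf V_m$ be the matrix (2.2) with $m(\mathbf U_i,\mathbf X_i)^2$ in place of the variances.

**Corollary 1.** *Let $c\ge1$. If $T$ is $c$-competitive at every covariate value, then*
$$\mathbf V(T)\preceq c\,\mathbf V(\tilde T)+(c-1)\mathbf V_m$$
*for every non-negative transformation $\tilde T$ with finite variances. Conversely, suppose that $G$ and $T$ do not depend on the covariates and that $T$ is not $c$-competitive. Then there are a model (2.1) and a non-negative $\tilde T$ with $\mathbf V(T)=c'\mathbf V(\tilde T)$, where $c<c'\le\infty$.*

**Remark 1.** The term $\mathbf V_m$ cannot be omitted. Under uniform censoring on $[0,1]$, Lemma 1 gives, for each $y$, a non-negative transformation with variance zero at $Y=y$. No transformation has variance zero at two positive values of $y$, since variance zero forces $\psi=y$ almost everywhere on $[0,y]$.

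Finally, [7] asks for suitable transformations of interval censored data. Definition 1 applies to any statistic of such data with conditional mean $f(y)$ given $Y=y$, but there is no analogue of Theorem 2.

**Proposition 1.** *For every $c<\infty$ there is a law of two inspection times under which non-negative transformations for $1_{\{y>1\}}$ exist, but no transformation is $c$-competitive.*

## 5 Example: exponential data

Take the exponential setting of Remark 3 in [7], with rate 1 for $Y$ and rate $1/2$ for $C$, so that one third of the responses is censored. Put $\eta=G(\psi-\varphi)$. Formula (7.2) below gives
$$\operatorname{Var}(T)=2+E\{1-\eta(C)\}^2.$$

| Transformation | $\eta(z)$ | Variance |
|---|---|---|
| Koul et al. ($\gamma=-1$) | $-z$ | 15 |
| Leurgans ($\gamma=0$) | $0$ | 3 |
| Minimal variance ($\gamma=1/4$) | $z/4$ | 2.5 |
| Scheme (3.3) | $1-e^{-z}$ | 2.2 |
| Best solution of (3.1), law of $Y$ known | $1$ | 2 |

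Here (3.3), which has no tuning parameter, improves on every member of (3.2).

## 6 Summary and further research

The worst-case ratio is 4 for the Fan–Gijbels class, 2 for the best linear scheme, and $c_0$ for the best transformation under non-decreasing censoring hazard. For arbitrary $G$ and without linearity, we have shown only that it lies between $1.506$ and $2$.

Like (2.2), our results treat $G$ as known. The scheme (3.3) is stable under estimation: if $|\hat G/G-1|\le\delta<1$ on $[0,Z]$, its plug-in value changes by a relative amount of at most $(1+\delta)(1-\delta)^{-2}-1$. We have not analysed a plug-in version of Theorem 1. The model dependent method 2 of [7] does not satisfy (3.1) and is not covered by our lower bounds.

## 7 Appendix

### 7.1 Definitions and properties

The variable $V=G(C)$ is uniform on $(0,1)$. Equation (3.1) determines $\varphi$ from $\psi$ and gives the following two facts.

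**Property 1.** *A transformation for $f$ is non-negative if and only if $\psi\ge0$ and $E\{\psi(C)1_{\{C<x\}}\}\le f(x)$ for all $x<\mathcal T$.*

**Property 2.** *If $P$ is a function of $C$ with mean $f(y)$ that equals $\psi(C)$ on $\{C<y\}$, then $M_T(y)\le EP^2$.*

Indeed, $\varphi(y)=E(P\mid C\ge y)$, and Jensen's inequality applies.

The next lemma is a form of the lower hull characterization in [5]. Put
$$s(z)=\max_{0\le x\le z}\frac{z-x}{G(x)},\qquad M_*(y)=2\int_0^ys(z)\,dz.$$
The function $s$ is continuous and increasing, with $s(0)=0$ and $s(z)\ge z$.

**Lemma 1.** *The minimum of $M_T(y)$ over non-negative transformations is $M_*(y)$. It is attained with bounded $\psi$.*

*Proof.* Condition on $Y=y$. Let $z\le y$, and let $x$ attain $s(z)$. By Property 1,
$$E\{T-s(z)\}_+\ge E[\{T-s(z)\}1_{\{C\ge x\}}]\ge y-x-s(z)G(x)=y-z.$$
Hence
$$ET^2=2\int_0^\infty E(T-\ell)_+\,d\ell\ge2\int_0^y(y-z)\,ds(z)=M_*(y).$$

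Conversely, let $H(v)=\max_{0\le z\le y}\{z-s(z)v\}$. This function is convex, non-increasing and Lipschitz, with $H(0)=y$, $H(1)=0$ and $H(G(x))\le x$. Thus $\psi=-H'\circ G$ defines a non-negative transformation, and $P=-H'(V)$ has mean $y$. For $z\le y$,
$$E\{P-s(z)\}_+=\max_v\{y-H(v)-s(z)v\}\le y-z.$$
Therefore $EP^2\le M_*(y)$, and Property 2 completes the proof. □

**Lemma 2.** *Let $K=1/G$ be locally absolutely continuous, let $M=M_T$ be finite, and put $\eta=G(\psi-\varphi)$. Then*
$$\varphi'=K-\eta K',\qquad M'=2\varphi+\eta^2K',\tag{7.1}$$
$$M(y)=y^2+\int_0^y\{y-z-\eta(z)\}^2\,dK(z).\tag{7.2}$$
*Let $(\varphi^\circ,\eta^\circ,M^\circ)$ also satisfy (7.1) on $[a,b]$, with $\eta^\circ$ positive, continuous and non-decreasing. Let $\mu>0$ solve $\mu'=-\mu/\eta^\circ$, and put $\pi=\mu/\eta^\circ$. Then*
$$\Big[\pi(M-M^\circ)+2\mu(\varphi-\varphi^\circ)\Big]_a^b+\int_a^b(M-M^\circ)\,|d\pi|\ge0.\tag{7.3}$$

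*Proof.* Differentiating (3.1) and $M(y)=G(y)\varphi(y)^2-\int_0^y\psi^2\,dG$ gives (7.1). Integration from $\varphi(0)=M(0)=0$ gives (7.2). By (7.1),
$$\pi(M-M^\circ)'+2\{\mu(\varphi-\varphi^\circ)\}'=\pi(\eta-\eta^\circ)^2K'\ge0.$$
Integrate by parts and use that $\pi$ is decreasing. □

### 7.2 The constant $c_0$

Equation (4.1) keeps the constraint $M_T\le cM_*$ tight under exponential censoring. This is a continuous version of the numerical procedure in [4].

**Lemma 3.** *Problem (4.1) is solvable for exactly one $c=c_0$ in $[1.41,1.44]$, and $c_0$ is an interior point. The solution $w$ is increasing, and:*

*(a) $w(t)\le5t/4$ on $[0,1]$, and $w(t)\ge4t/5$ on $[0,1/4]$;*

*(b) $1-\sqrt{w(1)}=\sqrt{2c_0/e-1}>0.193$;*

*(c) $N(t)=w(t)-(c_0/e)\,t(2-t)$ is non-negative on $[1/4,1]$, and $N(t)\ge-t(0.22-1.19\sqrt t+1.3t)$ on $[0,1/4]$.*

*Proof.* Fix $c\in[1.41,1.44]$ and take any solution of the initial value problem, reading $\sqrt w$ as 0 when $w<0$. Then
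$$w(t)=2c(1-e^{-t})-t-J(t),\qquad J(t)=\int_0^t(1-\sqrt w)^2 .$$
In particular $w<1$, and the solution extends to $[0,1]$.

*Bounds in (a).* Since $w'(0)\in[0.82,0.88]$, both bounds hold strictly for small $t>0$. At a first contact with $5t/4$, put $z=\sqrt w$. We have $e^{-t}\le(1+4z^2/5)^{-1}$ and
$$\{9/4+(1-z)^2\}(1+4z^2/5)\ge9/4+(1-z)^2+9z^2/5\ge9/4+9/14>2c.$$
So $w'<5/4$ there, which is impossible. At a first contact with $4t/5$ in $(0,1/4]$,
$$w'\ge0.82+2\sqrt{0.8t}-3.62t>0.8,$$
by concavity and evaluation at the endpoints. This is also impossible. Consequently
$$J(t)\le t-\tfrac43\sqrt{0.8}\,t^{3/2}+0.4t^2\quad(t\le1/4),\qquad J(1/4)<0.126.\tag{7.4}$$

*Bounds on $[1/4,1]$.* Suppose that $J(t_0)\le j$, and that the concave function
$$2c(1-e^{-t})-t-j-(1-z)^2(t-t_0)$$
exceeds $z^2$ at $t_0$ and $t_1$. A first-contact argument then gives $w>z^2$ and $J(t)\le j+(1-z)^2(t-t_0)$ on $[t_0,t_1]$. Applying this on $[1/4,1/2]$ and then on $[1/2,1]$ gives:

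| Range of $c$ | first $z$ | bound on $J(1/2)$ | second $z$ | bound on $J(1)$ |
|---|---|---|---|---|
| $c\ge1.41$ | 0.49 | 0.1911 | 0.64 | 0.2559 |
| $c=1.44$ | 0.50 | 0.1885 | 0.66 | 0.2463 |

*Existence and uniqueness.* Every solution is now bounded below by a positive multiple of $t$. Between two solutions, the right side of (4.1) therefore has an integrable Lipschitz constant $O(t^{-1/2})$. By Gronwall's inequality and comparison, the solution is unique, and it is continuous and increasing in $c$.

The condition $w'(1)=0$ reads $\sqrt{w(1)}+\sqrt{2c/e-1}=1$, and its left side increases strictly with $c$. At $c=1.41$, (a) gives $J(1)\ge\int_0^{4/5}(1-\sqrt{5t/4})^2dt=2/15$. Hence $w(1)<0.6493$, and the left side is below $0.8058+0.1935<1$. At $c=1.44$ the table gives $w(1)>0.574$, and the left side exceeds $0.757+0.243=1$. This determines $c_0$ and proves (b).

At a zero of $w'$ we have $w''=-2c_0e^{-t}<0$. So $t=1$ is the only zero, and $w$ is increasing.

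*Proof of (c).* We have $N\ge\Phi-J$, where
$$\Phi(t)=1.41\{2(1-e^{-t})-t(2-t)/e\}-t$$
is concave on $[0,1]$. Its values at $1/4$, $1/2$ and $1$ exceed $0.146$, $0.220$ and $0.263$. It therefore dominates the piecewise linear bound on $J$ over $[1/4,1]$. For $t\le1/4$, the inequality $2(1-e^{-t})\ge t(2-t)$ gives $\Phi(t)\ge0.78t-0.9t^2$. Combine this with (7.4). □

For $t\ge0$ write $\bar t=\min(t,1)$, and define
$$g(t)=\sqrt{w(\bar t)},\qquad S_\infty(t)=\bar te^{-\bar t},\qquad\rho_\infty=c_0S_\infty-g^2/2.$$
Equation (4.1) for $t\le1$, and the condition $w'(1)=0$ for $t\ge1$, give
$$\rho_\infty'+\rho_\infty=1-g,\qquad\rho_\infty(0)=0.\tag{7.5}$$
Since $g<1$, we have $\rho_\infty(t)>0$ for $t>0$.

### 7.3 Proof of Theorem 1, Part 1

We work in cumulative hazard time $t=\Lambda(y)=-\log G(y)$. The construction starts from the solution for exponential censoring and adds a correction for each increase of the hazard.

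*Step 1: regularizing the quantile function.* Let $h:[0,\infty)\to[0,\mathcal T)$ be the inverse of $\Lambda$ on the interval where $\Lambda$ is strictly increasing. It is concave. Consider the function of $v\in(0,1]$ that equals $h(-\log v)$ for $v<1$ and $0$ at $v=1$. Let $\bar h(t)$ be its greatest convex minorant, evaluated at $v=e^{-t}$.

Then $\bar h$ is continuous and non-decreasing, $\bar h(0)=0$, and $\bar h(\Lambda(y))\le y$. Each line $v\mapsto y-s(y)v$ is a minorant, so
$$\bar h(t)\ge y-s(y)e^{-t}\qquad(y<\mathcal T,\ t\ge0).\tag{7.6}$$
In particular $\bar h(t)\to\mathcal T$ as $t\to\infty$.

The function $\bar h$ is concave in $t$. Where $\bar h<h$, it has locally the form $\alpha-\beta e^{-t}$ with $\beta\ge0$. Where $\bar h=h$, a supporting line of $h$ supports $\bar h$ from above. So $\bar h$ has a local upper supporting line at every $t>0$. This implies concavity, as one sees by considering the last minimizer of $\bar h$ minus a chord.

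Thus $r=\bar h'$ is positive and non-increasing. Convexity in $v$ says that $e^tr(t)$ is non-decreasing. Hence $r$ is Lipschitz and
$$r(t)\le r(t-u)\le e^ur(t),\qquad0\le u\le t.\tag{7.7}$$

For $t\ge b>0$ put $S_b(t)=e^{-\bar t}\{b-(t-1)_+\}_+$. This is non-increasing in $t$ and vanishes at $t=b+1$. Define
$$S(t)=e^{-\bar t}\{\bar h(t)-\bar h(t-\bar t)\}=S_\infty(t)r(t)+S_+(t),\qquad S_+(t)=\int_0^tS_b(t)\,|dr(b)|.$$
From (7.6) and (7.7),
$$e^tS(t)\le s(\bar h(t)),\qquad S_+(t)\le\{1-(1+\bar t)e^{-\bar t}\}r(t).\tag{7.8}$$

*Step 2: the corrections.* Let $k(t)=1.2\sqrt t$ for $t\le1/4$, and $k(t)=1$ otherwise. Then
$$c_0\{1-(1+\bar t)e^{-\bar t}\}\le2k(t)\{k(t)-g(t)\}.\tag{7.9}$$
For $t\le1/4$, the left side is at most $0.72t^2\le0.18t$, while the right side is at least $0.19t$ by Lemma 3(a). For $t>1/4$, the left side is below $0.381$, while the right side exceeds $0.386$ by Lemma 3(b).

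For each $b>0$ we construct a function $\rho_b\ge0$ on $[b,\infty)$ such that
$$\rho_b(b)=\rho_\infty(b),\qquad\eta_b:=-\rho_b'-\rho_b\ge0,\qquad k\eta_b+\rho_b\le c_0S_b.\tag{7.10}$$
On $[b,b+1]$, first solve the linear equation obtained by taking equality in the last condition. With $D_b=c_0S_b-\rho_b=k\eta_b$, it reads
$$\rho_b'=-c_0S_b-(1/k-1)D_b.$$
If $b\le1$, then $D_b'=(1/k-1)D_b$ on $[b,1]$, so $D_b\ge D_b(b)=w(b)/2$ there.

Direct integration gives $\rho_\infty(b)-c_0\int_b^{b+1}S_b=-N(\min(b,1))/2$. Hence
$$\rho_b(b+1)=-\tfrac12N(\min(b,1))-\int_b^{b+1}(1/k-1)D_b.$$
For $b\ge1/4$ this is non-positive by Lemma 3(c). For $b<1/4$, Lemma 3(a) and (c) bound it by
$$b\big(0.11-0.595\sqrt b+0.65b\big)-0.4b\big(\tfrac7{12}-\tfrac53\sqrt b+b\big)\le b\big(-0.123+0.072\sqrt b+0.25b\big)<0.$$
For $\max(b,1/4)\le t\le b+1$ it follows that $\rho_b(t)\le c_0\int_t^{b+1}S_b\le c_0S_b(t)$. So $D_b\ge0$ throughout $[b,b+1]$.

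Now set $\rho_b$ equal to zero from its first zero onwards. This gives (7.10) almost everywhere. The functions $\rho_b$ are uniformly Lipschitz, because $0\le D_b\le c_0S_b\le c_0\min(b,1)$.

*Step 3: combining the corrections.* Define
$$\rho_+(t)=\int_0^t\rho_b(t)\,|dr(b)|,\qquad\eta_+(t)=\int_0^t\eta_b(t)\,|dr(b)|,$$
and put $\rho=\rho_\infty r+\rho_+$ and $\eta=gr+\eta_+$. All four functions are non-negative. By (7.5) and (7.10),
$$\rho(0)=0,\qquad\rho'=r-\rho-\eta,\qquad k\eta_++\rho_+\le c_0S_+.$$
The last inequality, with (7.8) and (7.9), gives $\eta_+\le2(k-g)r$. Therefore
$$\eta^2=g^2r^2+\eta_+(2gr+\eta_+)\le g^2r^2+2kr\eta_+,$$
and so
$$\eta^2+2r\rho\le(g^2+2\rho_\infty)r^2+2r(k\eta_++\rho_+)\le2c_0rS.\tag{7.11}$$

*Step 4: the transformation.* Let $p(t)=e^t\{\rho(t)+\eta(t)\}$ and $\psi=p\circ\Lambda$. Since $\Lambda(C)$ is standard exponential,
$$E\{\psi(C)1_{\{C<y\}}\}=(\bar h-\rho)(\Lambda(y))\le y.$$
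By Property 1, $\psi$ defines a non-negative transformation $T$.

Fix $y$, and let $\tau\ge\Lambda(y)$ solve $\bar h(\tau)=y$. Let $P=p(\Lambda(C))$ if $\Lambda(C)<\tau$, and $P=e^\tau\rho(\tau)$ otherwise. Then $EP=y$. Property 2, (7.11) and (7.8) give
$$M_T(y)\le\int_0^\tau e^t(\rho+\eta)^2dt+e^\tau\rho(\tau)^2=\int_0^\tau e^t(\eta^2+2r\rho)\,dt\le2c_0\int_0^\tau s(\bar h)\,r\,dt=c_0M_*(y).$$
Lemma 1 completes the proof. □

### 7.4 Proof of Theorem 1, Parts 2 and 3

Suppose that $M=M_T\le cM_*$, with $c$ below the stated bound. Note that $\varphi^2\le KM$.

For Part 2, rescale so that $K(y)=e^y$. Then $s(y)=e^yS_\infty(y)$. By (7.5), the triple
$$\varphi^\circ=e^y\rho_\infty,\qquad\eta^\circ=g,\qquad M^\circ=c_0M_*$$
satisfies (7.1). We apply (7.3).

As $a\to0$, $\mu(a)$ stays bounded, $\pi(a)=O(a^{-1/2})$ and $M_*(a)=a^2$. As $b\to\infty$, $\mu(b)$ and $\pi(b)$ are $O(e^{-b/g(1)})$, while $M$, $M^\circ$, $\varphi$ and $\varphi^\circ$ are $O(e^b)$. Since $g(1)<1$, both boundary terms tend to zero. The integrand in (7.3) is at most $(c-c_0)M_*<0$, and $\pi$ is strictly decreasing. This is a contradiction.

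For Part 3, we have $K(y)=y^p$ and $s(y)=p^p(p+1)^{-p-1}y^{p+1}$ for large $y$. On $[1,\infty)$ take
$$\varphi^\circ=\frac{y^{p+1}}{(p+1)^2},\qquad\eta^\circ=\frac y{p+1},\qquad M^\circ=\frac{y^{p+2}}{(p+1)^2},\qquad\mu=y^{-p-1}.$$
The ratio $M^\circ/M_*$ tends to the stated bound. Hence $M-M^\circ\le-\delta y^{p+2}$ for some $\delta>0$ and all large $y$. With $a=1$ and $b\to\infty$, the boundary terms in (7.3) stay bounded and the integral tends to $-\infty$. This is again a contradiction. □

### 7.5 Proof of Theorem 2

*Upper bound.* For $0<a\le1$, define on $(0,\infty)$
$$p_a(v)=\frac{2v}{a^2}1_{\{v<a\}},\qquad\lambda_a(v)=\frac12\min\Big(\frac1a,\frac a{v^2}\Big).$$
For $a\ge b$, the inner products in $L_2(0,\infty)$ are $\langle p_a,p_b\rangle=4b/(3a^2)$ and $\langle\lambda_a,\lambda_b\rangle=1/(2a)-b/(6a^2)$. Hence, for all $a$ and $b$,
$$\langle p_a,p_b\rangle=2\{\lambda_a(b)+\lambda_b(a)-\langle\lambda_a,\lambda_b\rangle\}.\tag{7.12}$$

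Condition on $Y=y$, and put $p=\int_{[0,y)}p_{G(t)}\,df(t)$ and $\lambda=\int_{[0,y)}\lambda_{G(t)}\,df(t)$. The statistic (3.3) equals $p(V)$ on $\{C<y\}$ and $E\{p(V)\mid C\ge y\}$ otherwise. Its mean is therefore $f(y)$. By Property 2 and (7.12), its second moment is at most
$$\|p\|^2=2\Big\{2\int_{[0,y)}\lambda(G(t))\,df(t)-\|\lambda\|^2\Big\}.$$

Let $\tilde T$ be a non-negative transformation for $f$. The measure $B\mapsto E(\tilde T1_{\{C\in B\}})$ has total mass $f(y)$. By Property 1, it gives mass at most $f(x)$ to $[0,x)$ for $x\le y$. It is thus stochastically larger than $df$ restricted to $[0,y)$. Since $\lambda\circ G$ is non-decreasing,
$$E\tilde T^2\ge2E\{\tilde T\lambda(V)\}-E\lambda(V)^2\ge2\int_{[0,y)}\lambda(G(t))\,df(t)-\|\lambda\|^2=\tfrac12\|p\|^2.$$

*Lower bound.* Take a $c$-competitive linear scheme and $q\in(0,1)$. Choose $0=t_0<t_1<\cdots$ with $G(t_j)=q^j$, and let $I_j$ be the transformation that the scheme assigns to $1_{\{y>t_j\}}$. Compare it with the rival $q^{-j}1_{\{Z>t_j\}}$. At $y=t_j$ the rival vanishes, so the function $\psi$ of $I_j$ is zero almost surely on $\{C<t_j\}$.

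Fix an integer $L$ and condition on $Y=y>t_L$. For $j\le L$,
$$I_j=0\ \text{ on }\{C<t_j\},\qquad EI_j=1,\qquad EI_j^2\le cq^{-j}.$$
For $n\le L$, the scheme assigns $W_n=I_n+(1-q)\sum_{j<n}I_j$ to the corresponding step function. A rival is given by $\psi=q^{-\min(j,n)}$ on $[t_j,t_{j+1})$, $j\ge0$. Properties 1 and 2 then yield
$$EW_n^2\le c(1+q)q^{-n}.$$

On $\{t_i\le C<t_{i+1}\}$, define $\theta_n=q^{n-i}$ if $i<n$ and $\theta_n=3q^{i-n}$ if $i\ge n$. Summing geometric series gives
$$E\theta_n^2\le q^n\Big(q+\frac9{1+q+q^2}\Big),\qquad\theta_j+(1-q)\sum_{n>j}\theta_n=3+q\ \text{ on }\{C\ge t_j\}.$$
By the Cauchy–Schwarz inequality, $E(I_j\theta_n)=O(q^{(n-j)/2})$. The sum of these terms over $j\le L<n$ is bounded uniformly in $L$. Therefore
$$(L+1)(3+q)+O(1)=\sum_{n=0}^LE(W_n\theta_n)\le(L+1)\Big\{c(1+q)\Big(q+\frac9{1+q+q^2}\Big)\Big\}^{1/2}.$$
Let $L\to\infty$ and then $q\to1$. We obtain $16\le8c$. □

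### 7.6 Proofs of Theorem 3, Corollary 1 and Proposition 1

All transformations have the same mean. For $c\ge1$, the inequality $ET^2>cE\tilde T^2$ therefore implies $\operatorname{Var}(T)>c\operatorname{Var}(\tilde T)$.

*Proof of Theorem 3.* The transformation $T_\gamma$ has $\eta(z)=\gamma z$. Let $\delta=1-y\to0$. With $dK=2(1-z)^{-3}dz$,
$$\int_0^y(y-z)^2dK=2\log(1/\delta)+O(1),\qquad0\le\int_0^yz(y-z)\,dK\le\frac2\delta,\qquad\int_0^yz^2dK\sim\frac1{\delta^2}.$$
Minimizing (7.2) over $\gamma$ gives $\min_\gamma M_{T_\gamma}(y)=2\log(1/\delta)+O(1)$. On the other hand, $s(z)=1/\{4(1-z)\}$ for $z\ge1/2$, so $M_*(y)=\frac12\log(1/\delta)+O(1)$.

Fix $y$ at which the ratio exceeds $c$, take $\tilde T$ from Lemma 1, and let $Y=y+\sigma\varepsilon$ with $\varepsilon$ uniform. As $\sigma\to0$, $E\tilde T^2$ and the three coefficients of the strictly convex quadratic $\gamma\mapsto ET_\gamma^2$ converge to their values at $Y=y$. The strict inequality thus persists for small $\sigma$. The last assertion follows by taking $c$ close to 4, since $ET^2\le c_0E\tilde T^2$ and $4/c_0>2.77$. □

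*Proof of Corollary 1.* At each covariate value, $\operatorname{Var}(T)\le c\operatorname{Var}(\tilde T)+(c-1)m^2$. Insert this in (2.2).

For the converse, choose $y>0$ with $M_T(y)>cM_*(y)$, and take $\tilde T$ from Lemma 1. The function $M_T$ is lower semicontinuous and $M_{\tilde T}$ is continuous. Hence $ET^2>cE\tilde T^2$ in the model $Y=y+\sigma\varepsilon$, with $\varepsilon$ uniform and $\sigma$ small. In this model the variances in (2.2) do not depend on $i$. □

*Proof of Proposition 1.* Let $0<\delta\le1/2$. Let the inspection pair be $(1/2,1)$, $(1,2)$ or $(1/2,2)$ with probabilities $\delta$, $\delta^2$ and $1-\delta-\delta^2$, independently of $Y$. Consider two non-negative transformations for $1_{\{y>1\}}$, each zero except as stated.

- The first equals $1/\delta$ when the first pair shows $Y>1$. Its second moment is $1/\delta$ at $y=3/2$.
- The second equals $\delta^{-2}$ when the second pair shows $1<Y\le2$, and $1/(1-\delta)$ when the second or third pair shows $Y>2$. Its second moment is at most 2 at $y=3$.

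Both vanish when $y\le1$. A $c$-competitive $T$ therefore vanishes on every outcome compatible with $y\le1$, including the outcome $1/2<Y\le2$ of the third pair. Let $\theta/\delta$ be its value when the first pair shows $Y>1$. Unbiasedness at $y=3/2$ gives $(1-\theta)^2/\delta^2\le M_T(3/2)\le c/\delta$. At $y=3$ we have $\theta^2/\delta\le2c$. Hence $1\le(1+\sqrt2)\sqrt{c\delta}$, which fails for small $\delta$. □
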